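# A Local Limit Theorem for Bulk Gaps and Optimal Level Repulsion for Covariance Matrices with Discrete Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bulk gaps between singular values of a real $M\times N$ matrix with i.i.d. centered sub-Gaussian entries of unit variance, where either $M=N$ or $M/N$ stays in a compact subset of $(1,\infty)$. No smoothness is assumed, so random sign matrices are included. We show that any $N^{\omega}$ bulk gaps have the same joint statistics as in the Gaussian case, against $[0,1]$-valued test functions with Lipschitz constant up to $\exp(N^\omega)$. The relative error is $N^{-1/2+\varepsilon}$ and the additive error is $\exp(-N^\omega)$, for a small $\omega=\omega(\varepsilon)>0$. We deduce optimal level repulsion: the probability that $k+1$ consecutive bulk singular values lie within $\delta$ mean spacings is asymptotic to its Gaussian value, down to stretched exponentially small $\delta$.

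## 1. Introduction

The Wigner–Dyson–Gaudin–Mehta conjecture predicts that the gaps in the spectrum of a large random matrix do not feel the law of its entries. For covariance matrices $H^*H$, the reference model is the $M\times N$ standard Gaussian matrix $W$. Its singular values $s_1\le\dots\le s_N$ have density

$$\frac1Z\prod_{i<j}(s_j^2-s_i^2)\prod_i s_i^{M-N}e^{-s_i^2/2}.\tag{1.1}$$

This formula determines the limiting law of the gaps. It also exhibits *level repulsion*: the probability that $k+1$ singular values lie within $\delta$ mean spacings scales like $\delta^{k(k+3)/2}$.

Bulk universality for covariance matrices was established in [ESYY, TV, PY], and loop equations now give another route to such results [BH]. These are weak convergence theorems. They say nothing about events that are rarer, or scales that are finer, than their error terms.

Level repulsion with essentially the correct exponent is known for Wigner matrices with smooth entries [ESY] and along Dyson Brownian motion [LY]. Yang [Y] carried the dynamical approach over to linearized covariance matrices. He singled out optimal level repulsion as the missing estimate, and expected that its proof would need a Gaussian component. For discrete entries two methods are available, and each meets a barrier.

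- Littlewood–Offord methods reach extremely small $\delta$, but for one gap they give bounds of order $\delta$ rather than $\delta^2$. See [NTV, CJMS] for symmetric matrices, and [CLOS, Ha] for related results on singular values.
- Green function comparison identifies the constants, but stops at $\delta\approx N^{-1/2}$. Zhang [Z] reached this scale, with additive error $N^{-1/2+\varepsilon}$, for Wigner matrices whose entries take sufficiently many values.

This paper removes both barriers for covariance matrices with i.i.d. sub-Gaussian entries. We prove gap universality in *relative* error, at resolution $\exp(-N^\omega)$, jointly for $N^\omega$ bulk gaps. The closest result in spirit that we know is the theorem of Sah, Sahasrabudhe and Sawhney [SSS] on the lower tail of the least singular value of a square matrix.

After a local law (Section 3), the proof has three steps.

- **Step 1** (Section 4). We prove universality in relative error after Dyson Brownian motion has run for time $N^{-c}$. The main input is the symmetry that flips the signs of the singular vectors of the initial data.
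- **Step 2** (Sections 5 and 6). We show that low-dimensional, almost invariant subspaces of $H^*H$ have no arithmetic structure. It follows that the expectation of a very rough observable is almost exactly a low-degree polynomial in any few entries of $H$.
- **Step 3** (Section 7). That expectation is therefore almost a low-degree polynomial in time, and we extrapolate Step 1 back to time zero.

Several ideas are borrowed. Measuring arithmetic structure by distance to a lattice is due to Rudelson and Vershynin [RV1], and it was applied to single eigenvectors in [NTV]. We decouple quadratic forms as in [CTV, V]. Our use of polynomial inequalities is inspired by [CGTV]. In Step 1, third cumulants are treated as in the unmatched index arguments of [SX], and the principle that the fourth cumulant only shifts the spectrum appears in [EGP].

### 1.1. Notation

Constants $C,c>0$ depend only on the parameters $K,\tau$ of Assumption 2.1, and $N$ is large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We use the Hanson–Wright inequality [RV2]: if $x$ has independent, centered, uniformly sub-Gaussian coordinates, then

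$$\mathbb P(|x^*Ax-\mathbb Ex^*Ax|>u)\le 2\exp\big(-c\min(u^2/\|A\|_2^2,\ u/\|A\|)\big).$$

## 2. The model and main results

Call a law $\nu$ on $\mathbb R$ *admissible* if it has mean $0$, variance $1$, and $\int e^{x^2/K^2}d\nu\le2$.

**Assumption 2.1.** The $M\times N$ matrix $H$ has i.i.d. entries with an admissible law $\nu$. For a fixed $\tau\in(0,1/2)$, either $M=N$ or $(1+\tau)N\le M\le N/\tau$.

Let $s_1\le\dots\le s_N$ be the square roots of the eigenvalues of $H^*H$, with left and right singular vectors $u_i,v_i$. The bulk spacing has order $N^{-1/2}$. For a set $I$ of indices we put

$$\mathfrak g(H)=\big(\sqrt N(s_{i+1}-s_i)\big)_{i\in I}.$$

### 2.1. Main results: gap universality and level repulsion

**Theorem 2.2.** Suppose Assumption 2.1 holds, and let $\varepsilon>0$. There are $\omega>0$ and $N_0$, depending only on $K,\tau,\varepsilon$, such that the following holds for $N\ge N_0$. Let $I\subset[\tau N,(1-\tau)N]$ have at most $N^\omega$ elements, and let $O:\mathbb R^I\to[0,1]$ have Lipschitz constant at most $e^{N^\omega}$. Then

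$$\big|\mathbb E\,O(\mathfrak g(H))-\mathbb E\,O(\mathfrak g(W))\big|\le N^{-1/2+\varepsilon}\,\mathbb E\,O(\mathfrak g(W))+e^{-N^\omega}.$$

**Theorem 2.3.** Suppose Assumption 2.1 holds. Fix $k\ge1$ and $\varepsilon\in(0,1/2)$, and put $d=k(k+3)/2$. There is $\omega'>0$ such that for large $N$, uniformly in $\tau N\le i\le(1-\tau)N-k$ and $e^{-N^{\omega'}}\le\delta\le1$,

$$\mathbb P\big(s_{i+k}-s_i\le\delta/\sqrt N\big)=\big(1+O(N^{-1/2+\varepsilon})\big)\,p(\delta).$$

Here $p(\delta)$ is the same probability for $W$, and $N^{-\varepsilon}\delta^{d}\le p(\delta)\le N^{\varepsilon}\delta^{d}$.

**Corollary 2.4.** In the setting of Theorem 2.2, the vectors $\mathfrak g(H)$ and $\mathfrak g(W)$ can be coupled so that $|\mathfrak g(H)-\mathfrak g(W)|\le e^{-N^\omega}$ with probability at least $1-2N^{-1/2+\varepsilon}$.

### 2.2. Applications to random matrix ensembles

The results apply to random sign matrices, and to centered and normalized biadjacency matrices of bipartite Erdős–Rényi graphs of fixed density. They also hold uniformly along the flow $e^{-t/2}H+\sqrt{1-e^{-t}}\,W$. Thus Theorem 2.3 gives the level repulsion estimate sought in [Y], for i.i.d. sub-Gaussian initial data and all $t\ge0$. We do not treat the spectral edges, sparse matrices or biregular graphs.

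In the proofs we set $P=\lceil N^{2\omega}\rceil$. Exponents $C$ in expressions $P^C$ never depend on $\omega$. We choose $\omega$ last, so small that each such power is at most $N^{1/100}$. We assume throughout that $|I|\le P$ and that $O$ is $e^P$-Lipschitz. By mollification we may take $O\in C^1$.

## 3. Local law and delocalization

We need a weak local law with stretched exponential failure probability, so we include a proof. Define the bulk

$$\mathscr B_\kappa=\big[\sqrt M-(1-\kappa)\sqrt N,\ \sqrt M+(1-\kappa)\sqrt N\big].$$

**Proposition 3.1.** There is $\kappa=\kappa(\tau)>0$ with the following property. Let $P\le\Lambda\le P^3$ and $M-P\le M'\le M$. Let $H$ be $M'\times N$ with independent admissible entries, except that at most ten entries may be deterministic of modulus at most $\Lambda$. With probability at least $1-e^{-\Lambda}$:

(a) $\|H\|\le C\sqrt N$, and every interval of length $r/\sqrt N$ with $r\ge\Lambda^6$ contains at most $Cr$ of the $s_i$.

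(b) Whenever $s_i>0$, we have $|v_i|_\infty^2\le\Lambda^6/N$ and $|u_i|_\infty^2\le(\Lambda^6/N)(1+(M'-N)_+/s_i^2)$.

(c) Every subinterval of $\mathscr B_\kappa$ of length $r/\sqrt N$ with $r\ge\Lambda^6$ contains at least $cr$ of the $s_i$. Moreover $s_i\in\mathscr B_{3\kappa}$ for $\tau N/2\le i\le(1-\tau/2)N$.

*Proof.* The norm bound is the standard net estimate. Let

$$X=\frac1{\sqrt N}\begin{pmatrix}0&H\\H^*&0\end{pmatrix},\qquad G=(X-z)^{-1},\qquad z=E+i\eta.$$

Let $\hat m$ and $m$ be $N^{-1}$ times the traces of the upper and lower diagonal blocks of $G$. With $y=M'/N$,

$$m=\frac1{2N}\sum_{i,\pm}\frac1{\pm s_i/\sqrt N-z},\qquad \hat m=m-\frac{y-1}z.$$

For a row or column $x$ of $H$ and a fixed matrix $A$, we have $|x^*Ax-\operatorname{tr}A|\le C\Lambda^2\|A\|_2$ with probability $1-Ce^{-c\Lambda^2}$. This bound absorbs the deterministic entries. The Schur complement formula, the Ward identity and interlacing then give

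$$-\frac1{G_{jj}}=z+\hat m+O\Big(\Lambda^2\sqrt{\frac{\operatorname{Im}\hat m}{N\eta}}+\frac{\Lambda^2}{N\eta}\Big)\tag{3.1}$$

for $j$ in the lower block. The same holds in the upper block with $m$ in place of $\hat m$. By a union bound over a fine grid, these estimates hold simultaneously for $|E|\le C$ and $N^{-1}\le\eta\le1$.

Call $z$ *heavy* if $N\eta\operatorname{Im}m\ge\Lambda^5$. At such a point $\operatorname{Im}\hat m\ge\frac12\operatorname{Im}m$, so the error in (3.1) is $o(\operatorname{Im}\hat m)$. Hence $G_{jj}=g+o(\operatorname{Im}g)$ with $g=-1/(z+\hat m)$, and similarly in the upper block. Averaging over $j$ shows that, at heavy points,

$$\operatorname{Im}G_{jj}\le2\operatorname{Im}m\ \text{ (lower block)},\qquad \operatorname{Im}G_{jj}\le2\operatorname{Im}\hat m\ \text{ (upper block)},\qquad m(z+\hat m)=-1+o(1).\tag{3.2}$$

The last relation gives $\operatorname{Im}m\le2$ at heavy points. So $\operatorname{Im}m\le 2$ for all $\eta\ge\Lambda^5/N$, which proves (a).

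For (b), take $E=s_i/\sqrt N$ and the least $\eta\ge\Lambda^5/N$ for which $z$ is heavy. Since $\operatorname{Im}m\ge c\eta$, such an $\eta\le1$ exists, and $c\eta^2\le\eta\operatorname{Im}m\le2\Lambda^5/N$. The square of the coordinate of $u_i$ or $v_i$ with index $j$ is at most $2\eta\operatorname{Im}G_{jj}$. Now use (3.2) and $\eta\operatorname{Im}\hat m\le\eta\operatorname{Im}m+(M'-N)_+\eta^2/s_i^2$.

For (c), the last relation in (3.2) reads $m^2+(z-(y-1)/z)m+1=o(1)$. For real $z>0$, the unperturbed equation has non-real roots exactly when $z\in(|\sqrt y-1|,\sqrt y+1)$. So if $E\sqrt N\in\mathscr B_\kappa$ and $\eta\le c$, heaviness implies $\operatorname{Im}m\ge c'$. By continuity in $\eta$, this bound persists down to $\eta=C\Lambda^5/N$. Take $\eta$ to be a small multiple of $r/N$, and bound the contribution from outside the interval by (a). This gives the lower bound on counts.

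Finally, suppose $E\ge\kappa$ is at distance at least $\kappa$ from $(|\sqrt y-1|,\sqrt y+1)$. Then $\operatorname{Im}m=o(1)$ at $\eta=N^{-1/2}$, whether or not $z$ is heavy. Hence at most $C\kappa N+o(N)$ of the $s_i$ lie outside $\mathscr B_{3\kappa}$, with $C$ absolute. Choose $\kappa$ small. ∎

## 4. Dyson Brownian motion: universality in relative error

**Proposition 4.1.** Fix $C_0$. Suppose the admissible law $\nu$ is that of $x+\sqrt{2t}\,g$, where $g$ is a standard Gaussian independent of $x$ and $P^{-C_0}\le t\le1/4$. Then, with $C$ depending also on $C_0$,

$$\big|\mathbb E\,O(\mathfrak g(H))-\mathbb E\,O(\mathfrak g(W))\big|\le P^CN^{-1/2}\big(\mathbb E\,O(\mathfrak g(W))+e^{-P}\big).$$

Write $H=V+\sqrt t\,W$. The law $\mu$ of the entries of $V$ still has a Gaussian component of variance $t$, as does $\gamma=\mathcal N(0,1-t)$. In a *hybrid ensemble*, the entries of $V$ are independent and each law is a mixture of $\mu$ and $\gamma$. Put

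$$\phi=O\circ\mathfrak g+e^{-P},\qquad \Phi(V)=\mathbb E_W\,\phi(V+\sqrt t\,W),\qquad\langle\partial^\alpha\rangle=\mathbb E\,\partial^\alpha\Phi(V).$$

We write $Z\prec B$, or $Z=O_\prec(B)$, if $|Z|\le P^CB\,\mathbb E\phi(H)$. Since $e^{-P}\le\phi\le2$, events of probability $e^{-cP^2}$ are negligible in all such estimates.

### 4.1. Derivative bounds

**Lemma 4.2.** In a hybrid ensemble, let $F(x)$ be the expectation of $\Phi(V)$ when at most ten given entries of $V$ are set equal to $x$. Let $|\alpha|\le20$. Then $|\partial^\alpha F|\le P^C$ everywhere, and $\partial^\alpha F(x)\prec N^{-|\alpha|/2}$ for $|x|_\infty\le P$.

*Proof.* For a $k$-tensor $\mathsf T$, Gaussian integration by parts gives

$$\nabla^k\Phi(V)\cdot\mathsf T=t^{-k/2}\,\mathbb E_W\big[\phi(V+\sqrt tW)\,\mathcal H_{\mathsf T}(W)\big],$$

where $\mathcal H_{\mathsf T}$ is a polynomial of degree $k$ with $L^2$ norm at most $\sqrt{k!}\,|\mathsf T|$. This proves the first bound. By hypercontractivity, $|\mathcal H_{\mathsf T}|\le CP^k|\mathsf T|$ with probability $1-e^{-P^2}$. Therefore

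$$|\nabla^k\Phi(V)\cdot\mathsf T|\le P^C|\mathsf T|\,\Phi(V).\tag{4.1}$$

Let $|x|_\infty\le P$. We claim that, outside an event of probability $2e^{-P^2}$, all coordinates of all singular vectors $u_i,v_i$ of $V$ are bounded by $P^CN^{-1/2}$. Apply Proposition 3.1(b) to $V/\sqrt{1-t}$ with $\Lambda=P^2$. It remains to check that $s_1\ge P^{-C}\sqrt N$ when $M\ge(1+\tau)N$. For a unit vector $v$, the Gaussian component gives $\mathbb P(|Vv|\le2\delta\sqrt N)\le(C\delta/\sqrt t)^{M-10}$. A net of size $(C/\delta)^N$ with $\delta=(t/C)^{C}$ proves the claim.

Fix such a $V$. Consider the compact group of maps $A\mapsto\mathsf UA\mathsf V^*$, where

$$\mathsf U=\sum_i\epsilon_iu_iu_i^*+\mathsf O,\qquad\mathsf V=\sum_i\epsilon_iv_iv_i^*,\qquad\epsilon_i=\pm1,$$

and $\mathsf O$ is an orthogonal map of the complement of the $u_i$. These maps fix $V$ and preserve $\Phi$. So in (4.1) we may replace $\mathsf T$ by its Haar average $\bar{\mathsf T}$. For $\mathsf T=e_{a_1b_1}\otimes\dots\otimes e_{a_kb_k}$,

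$$|\bar{\mathsf T}|^2=\mathsf T\cdot\bar{\mathsf T}=\mathbb E\prod_{j\le k}\mathsf U_{a_ja_j}\mathsf V_{b_jb_j}\le P^CN^{-k}.$$

Indeed, each factor is centered and sub-Gaussian at scale $P^CN^{-1/2}$. For the sums this holds because $\sum_iu_i(a)^4\le\max_iu_i(a)^2$, and likewise for $v_i$. For $\mathsf O$ it holds because $\mathsf O$ acts in dimension $0$ or at least $\tau N$.

Taking expectations gives $|\partial^\alpha F|\le P^CN^{-|\alpha|/2}F$ on the cube $|x|_\infty\le P$. The case $|\alpha|=1$ shows that $F$ varies there by a factor at most $2$, so $F\le4\,\mathbb E\phi(H)$ on the cube. ∎

We draw three consequences by Taylor expansion.

*Replacement.* Making one entry of $V$ Gaussian changes $\langle\partial^\alpha\rangle$, for $|\alpha|\le4$, by $O_\prec(N^{-(|\alpha|+3)/2})$. In particular, $O(N)$ replacements change $\mathbb E\phi$ by a factor $1+o(1)$.

*Parity.* If $3\le|\alpha|\le4$, and $\alpha$ has odd total degree in some row $a$ and in some column $b$, then

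$$\langle\partial^\alpha\rangle\prec N^{-5/2}.\tag{4.2}$$

To see this, first make the entry $(a,b)$ Gaussian. If row $a$, column $b$, or both are made Gaussian, then $\langle\partial^\alpha\rangle$ vanishes by sign symmetry. So it equals its second difference with respect to these two operations. That difference telescopes into at most $MN$ double replacements, each $O_\prec(N^{-(|\alpha|+6)/2})$.

*Integration by parts.* For a fixed polynomial $f$ in at most four entries,

$$\mathbb E[f(H)\,\partial_{11}\phi(H)]=\sum_{|\beta|\le3}c_\beta\langle\partial^\beta\partial_{11}\rangle+O_\prec(N^{-5/2}),\qquad\sum_\beta c_\beta u^\beta=\frac{\mathbb E[f(H)e^{u\cdot H}]}{\mathbb E[e^{u\cdot H}]}.\tag{4.3}$$

Indeed, after integrating by parts in $W$, both sides are expectations of polynomials times derivatives of $\partial_{11}F$. These two linear functionals agree on cubic polynomials, and Lemma 4.2 bounds the Taylor remainder.

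The generating function in (4.3) is multiplicative over distinct entries. Write $m_3=\mathbb EH_{11}^3$. For $f=H_{ab}$ it is $u+\frac12m_3u^2+\cdots$, and for $f=H_{ab}^2-1$ it is $m_3u+\frac12\operatorname{Var}(H_{11}^2)u^2+\cdots$.

### 4.2. Smooth deformations of the spectrum

Define two vector fields on matrices:

$$\mathbf a_0=\Big(\frac{\|H\|_2^2}{MN}-1\Big)H,\qquad\mathbf a_1=\frac{HH^*H-(M+N)H}{MN}.$$

**Lemma 4.3.** In a hybrid ensemble, $\mathbb E[\mathbf a_j\cdot\nabla\phi(H)]\prec N^{-1/2}$ for $j=0,1$.

*Proof.* For an odd $C^1$ function $h$, put $h(H)=\sum_ih(s_i)u_iv_i^*$. Almost surely,

$$h(H)\cdot\nabla\phi=\sqrt N\sum_{i\in I}\partial_iO\cdot\big(h(s_{i+1})-h(s_i)\big).\tag{4.4}$$

We have $\mathbf a_1=h_1(H)$ and $\mathbf a_0=rh_0(H)$, where $r=(\|H\|_2^2-MN)/M$ and $|h_j'|\le C/N$ on $\mathscr B_\kappa$.

Let $\bar s_i=\mathbb E[s_i(H)\mid V]$. Choose a continuous cutoff $\zeta\in[0,1]$ equal to $1$ on the part of $\mathscr B_{2\kappa}$ within $P^2$ of $\{\bar s_i\}_{i\in I}$, and supported on the part of $\mathscr B_\kappa$ within $2P^2$ of that set. Let $\tilde h_j$ be the odd function with derivative $h_j'\zeta$ on $[0,\infty)$. Let $\tilde r$ be $r$ clipped to $[-P^2,P^2]$. Put $\mathbf b=\tilde h_1(H)$ if $j=1$, and $\mathbf b=\tilde r\,\tilde h_0(H)$ if $j=0$.

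By Gaussian concentration, Hanson–Wright and Proposition 3.1, with probability $1-Ce^{-P^2}$ we have $\tilde r=r$, and $\zeta=1$ on $[s_i,s_{i+1}]$ for all $i\in I$. By (4.4), we may replace $\mathbf a_j$ by $\mathbf b$.

The singular values of the derivative of $H\mapsto\tilde h_j(H)$ are moduli of divided differences of $\tilde h_j$ at pairs $\lambda,\lambda'$ of eigenvalues of $\sqrt NX$. Since $|\tilde h_j|+|\tilde h_j'|\le P^C/N$ and $|\nabla\tilde r|\le C$, we have $|\mathbf b|+\|\nabla\mathbf b\|\le P^CN^{-1/2}$ everywhere.

Split the support of $\tilde h_j'$ into $P^C$ unit intervals. The piece located at $z$ contributes at most $CN^{-1}(1+|\lambda-z|+|\lambda'-z|)^{-1}$ to a divided difference. On the event $\Omega$ of Proposition 3.1(a), at most $Cu\sqrt N$ eigenvalues lie within $u\ge1$ of $z$. So the squares of these contributions sum to at most $CN^{-1}\log N$. Hence $\|\nabla\mathbf b\|_2\le P^CN^{-1/2}$ on $\Omega$.

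Gaussian integration by parts gives $\mathbb E[\mathbf b\cdot\nabla\phi]=\mathbb E[\phi\,\mathcal D]$, with $\mathcal D=t^{-1/2}\mathbf b\cdot W-\operatorname{tr}\nabla\mathbf b$. Let $\sigma=\pm\sqrt N/P^{C'}$ with $C'$ large. Given $V$, the map $W\mapsto W+\sigma t^{-1/2}\mathbf b$ is bi-Lipschitz. Changing variables in the Gaussian integral gives

$$1=\mathbb E\Big[\det(1+\sigma\nabla\mathbf b)\exp\Big(-\sigma t^{-1/2}\mathbf b\cdot W-\frac{\sigma^2|\mathbf b|^2}{2t}\Big)\Big]\ge e^{-2}\,\mathbb E[e^{-\sigma\mathcal D};\Omega].$$

Here we used $\log\det(1+A)\ge\operatorname{tr}A-\|A\|_2^2$ for $\|A\|\le1/2$. Thus $|\mathcal D|\le P^CN^{-1/2}$ with probability $1-Ce^{-P^2}$. The lemma follows, since $\mathbb E\mathcal D^2\le N^C$. ∎

### 4.3. Proof of Proposition 4.1

Give all entries of $V$ the law $(1-\theta)\mu+\theta\gamma$. The laws $\mu$ and $\gamma$ are centered with equal variance. So by Lemma 4.2,

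$$\Big|\frac{d}{d\theta}\mathbb E\phi\Big|\le CN^2\big(|\langle\partial_{11}^3\rangle|+|\langle\partial_{11}^4\rangle|\big)+O_\prec(N^{-1/2}).$$

By (4.2) and Gronwall's inequality, it suffices to show that $\langle\partial_{11}^4\rangle\prec N^{-5/2}$.

Suppose for a moment that the first two rows and columns are Gaussian. Then the quartic form $A\mapsto\langle(\sum_{a,b\le2}A_{ab}\partial_{ab})^4\rangle$ is invariant under $O(2)\times O(2)$. It is therefore a linear combination of $\|A\|_2^4$ and $(\det A)^2$. Comparing coefficients and undoing the $O(N)$ replacements gives

$$\langle\partial_{11}^4\rangle=3\langle\partial_{11}^2\partial_{22}^2\rangle+6\langle\partial_{11}\partial_{12}\partial_{21}\partial_{22}\rangle+O_\prec(N^{-5/2}).\tag{4.5}$$

By exchangeability, $\mathbb E[\mathbf a_j\cdot\nabla\phi]=\mathbb E[f_j\,\partial_{11}\phi]$, where $f_0=H_{11}\sum_{a,b}(H_{ab}^2-1)$ and

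$$f_1=\sum_{a,b\ne1}H_{1b}H_{ab}H_{a1}+H_{11}\Big(\sum_{b\ne1}(H_{1b}^2-1)+\sum_{a\ne1}(H_{a1}^2-1)+H_{11}^2-2\Big).$$

Apply (4.3) to each term. Terms involving only $H_{11}$ contribute $O_\prec(N^{-1/2})$. The $O(N)$ terms involving $H_{11}$ and one other entry of the first row or column contribute $O_\prec(N^{-3/2})$ each. Also $\langle\partial_{11}^2\partial_{22}\rangle$ and $\langle\partial_{11}^3\partial_{22}\rangle$ are bounded by (4.2). What remains is

$$\mathbb E[\mathbf a_0\cdot\nabla\phi]=\tfrac12\operatorname{Var}(H_{11}^2)(M-1)(N-1)\langle\partial_{11}^2\partial_{22}^2\rangle+O_\prec(N^{-1/2}),$$

$$\mathbb E[\mathbf a_1\cdot\nabla\phi]=(M-1)(N-1)\langle\partial_{11}\partial_{12}\partial_{21}\partial_{22}\rangle+O_\prec(N^{-1/2}).$$

Since $\operatorname{Var}(H_{11}^2)\ge2t^2$, Lemma 4.3 shows that the right side of (4.5) is $O_\prec(N^{-5/2})$. ∎

## 5. Absence of arithmetic structure

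In this section $\sqrt N\,\mathsf H$ is an $M'\times N$ matrix with i.i.d. entries of admissible law $\nu$, where $M-P\le M'\le M$. Let $\Omega$ be the event of Proposition 3.1(a) with $\Lambda=P^3$. Let $\hat\nu$ be the characteristic function of $\nu$.

**Definition 5.1.** Let $\xi\in\mathbb R^N$ be zero or a unit vector. A subspace $\mathcal V\subset\mathbb R^N$ is *$(Q,\xi)$-regular* if $\dim\mathcal V\le Q$, if $\mathsf H^*\mathsf H\mathcal V\subset\mathcal V+\mathbb R\xi$, and if every $w\in\mathcal V$ satisfies

$$|\mathsf Hw|\ge\tfrac\kappa2|w|,\qquad\max\big(|w|_\infty,\ |\mathsf Hw|_\infty,\ |\xi\cdot w|\big)\le QN^{-1/2}|w|.$$

**Proposition 5.2.** Fix $P\le Q\le N^{1/100}$, a vector $\xi$ as above, and a set $T$ of at least $N/3$ column indices. On $\Omega$, outside an event of probability $e^{-cN}$, every vector $w$ of every $(Q,\xi)$-regular subspace with $Q^5\le|w|\le e^{Q/2}$ satisfies

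$$\sum_{j\in T}\big(1-|\hat\nu(w_j)|^2\big)\ge cQ^2.$$

The proof is a descent. A shortest vector that lies near a lattice is an affine function of a few rows or columns of $\mathsf H$. The coefficients come from much shorter vectors, which are therefore far from the lattice.

*Proof.* Put $D_T(w)=\sum_{j\in T}(1-\cos w_j)$, and write $D$ when all coordinates are summed. The function $\sqrt{D_T}$ is subadditive and $1$-Lipschitz. Let $\bar x$ be the difference of two independent samples of $\nu$. Since $\mathbb P(\frac12\le|\bar x|\le C)\ge c$,

$$\sum_{j\in T}\big(1-|\hat\nu(w_j)|^2\big)=\mathbb ED_T(\bar xw)\ge c\inf_{1/2\le u\le C}D_T(uw).\tag{5.1}$$

For a regular $\mathcal V$ put $\mathcal U=\mathsf H\mathcal V$. For vectors of $\mathcal U$, let $T$ mean the set of all row indices. Call $w\in\mathcal V\cup\mathcal U$ *structured* if

$$Q^4\sqrt N\le|w|\le e^Q\quad\text{and}\quad D_T(w)\le c_0N,$$

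where $c_0$ is a small absolute constant. If there is no structured vector, then passing to integer multiples gives $D_T(w)\ge c\min(|w|^2/Q^8,N)$ for all $w\in\mathcal V$ with $|w|\le e^Q$. The conclusion then follows from (5.1).

So suppose that $\Omega$ holds and that some regular $\mathcal V$ has a structured vector. Let $w\in\mathcal V\cup\mathcal U$ be a shortest one, and write $|w|=\rho\sqrt N$.

*Step 1: shorter vectors.* We claim that

$$D(w')\ge cQ^7\quad\text{for all }w'\in\mathcal V\cup\mathcal U\text{ with }c\rho Q^{-1/2}\le|w'|\le C\rho Q^5.\tag{5.2}$$

If $|w'|\le\sqrt N/Q^2$, then $|w'|_\infty\le1$ and $D(w')\ge|w'|^2/3$, which suffices. Otherwise $\rho>2Q^4$. The first multiple $jw'$ of norm at least $Q^4\sqrt N$ then has $j\le2Q^6$ and is shorter than $w$. It is not structured, so $D(w')\ge c_0N/(4Q^{12})\ge Q^7$.

*Step 2: removing rows or columns.* Let $\mathbf V,\mathbf U$ have orthonormal columns spanning $\mathcal V,\mathcal U$. Regularity gives

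$$\mathsf H\mathbf V=\mathbf UA,\qquad\mathsf H^*\mathbf U=\mathbf VA'+\xi b_0^*,$$

with $\|A\|,\|A^{-1}\|,|b_0|\le C$ and $\|A'-A^*\|\le CQ/\sqrt N$. We treat two cases together.

- If $w\in\mathcal V$, let $h_a$ be the rows of $\mathsf H$, viewed as vectors. Put $\mathbf Z=\mathbf V$, $g=\mathbf UA$ and $B=A'A$.
- If $w\in\mathcal U$, let $h_a$ be the columns of $\mathsf H$. Put $\mathbf Z=\mathbf U$, $g=\mathbf VA'$ and $B=AA'$.

Let $g_a^*$ be the rows of $g$. For a set $\mathcal R$ of indices $a$, put $S=\sum_{a\notin\mathcal R}h_ah_a^*$. Then

$$S\mathbf Z-\mathbf ZB=\zeta b^*-\sum_{a\in\mathcal R}h_ag_a^*,\qquad|b|\le C.\tag{5.3}$$

Here $\zeta=\xi$ in the first case, and $\zeta=\sum_{a\notin\mathcal R}\xi_ah_a$ in the second.

Put each index in $\mathcal R$ independently with probability $Q^{-4}$. With probability at least $1/2$, we have $|\mathcal R|\le N/Q^3$ and

$$D_{\mathcal R}(g\beta)\ge Q^2\quad\text{whenever }\rho Q^{-1/2}\le|\beta|\le\rho Q^5.\tag{5.4}$$

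Indeed, for fixed $\beta$, (5.2) and Chernoff's bound give $D_{\mathcal R}(g\beta)\ge cQ^3$ with probability $1-e^{-cQ^3}$. A $1$-net of the relevant $\beta$ has only $e^{CQ^2}$ points.

By Fubini's theorem, at the cost of a factor $4$ we may fix one of the two cases and a deterministic $\mathcal R$ with $|\mathcal R|\le N/Q^3$, and assume (5.4). We condition on $(h_a)_{a\notin\mathcal R}$. This fixes $\zeta$ and the eigenpairs $(\lambda_\mu,\psi_\mu)$ of $S$.

*Step 3: encoding $w$.* The matrix $B$ is within $CQ/\sqrt N$ of a symmetric matrix with spectrum in $[c,C]$. Let $\mathcal N$ index the $\lambda_\mu$ within $2Q^{-3}$ of that spectrum. By $\Omega$ and interlacing, $|\mathcal N|\le CN/Q^2$. Moreover,

$$\text{for }\mu\notin\mathcal N,\text{ all singular values of }(\lambda_\mu-B)^{-1}\text{ lie in }[c,Q^3].\tag{5.5}$$

Write $w=\mathbf Z\theta$ and $\theta_\mu=(\lambda_\mu-B)^{-1}\theta$. By (5.3),

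$$w=\sum_{\mu\in\mathcal N}w_\mu\psi_\mu+\sum_{\mu\notin\mathcal N}\psi_\mu\Big((\psi_\mu\cdot\zeta)(b\cdot\theta_\mu)-\sum_{a\in\mathcal R}(\psi_\mu\cdot h_a)(g_a\cdot\theta_\mu)\Big).\tag{5.6}$$

Call $(\mathcal N,B,b,(g_a)_{a\in\mathcal R},\theta,(w_\mu)_{\mu\in\mathcal N})$ a *datum* if its sizes are as above, its real coordinates are bounded by $e^Q$, and it satisfies (5.4) and (5.5) with $\rho=|\theta|/\sqrt N$. The set of data does not depend on $(h_a)_{a\in\mathcal R}$.

There are $e^{o(N)}$ choices of $\mathcal N$ and of the dimension, and $CN/Q^2$ real coordinates. For each such choice, the right side of (5.6) is $e^{CQ}$-Lipschitz on the set of data when $\|\mathsf H\|\le C$. So a net of $e^{o(N)}$ data reproduces $w$ to within distance $1$.

It now suffices to fix one datum, define $w$ by (5.6), and prove that $\mathbb P(D_T(w)\le2c_0N)\le e^{-cN}$.

*Step 4: equidistribution.* Let $\mathbf k\in\{0,\pm1\}^T$ have independent coordinates, equal to each of $\pm1$ with probability $1/8$. Since $1-\frac14(1-\cos u)\ge e^{-(1-\cos u)}$,

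$$\mathbb P(D_T(w)\le2c_0N)\le e^{2c_0N}\,\mathbb E_{\mathbf k}\big|\mathbb Ee^{i\mathbf k\cdot w}\big|=e^{2c_0N}\,\mathbb E_{\mathbf k}\prod_j\prod_{a\in\mathcal R}|\hat\nu(g_a\cdot\beta_j)|.\tag{5.7}$$

Here $\beta_j=N^{-1/2}\sum_{\mu\notin\mathcal N}\psi_\mu(j)(\psi_\mu\cdot\mathbf k)\theta_\mu$. Let $\Pi$ project onto the $\psi_\mu$ with $\mu\notin\mathcal N$. By (5.5),

$$c\rho^2|\Pi\mathbf k|^2\le\sum_j|\beta_j|^2\le Q^6\rho^2|\Pi\mathbf k|^2.\tag{5.8}$$

Let $\mathcal S$ be any set of $\lceil N/(10Q)\rceil$ indices. Consider the vectors $\mathbf k\in\mathbb R^T$ with $\Pi\mathbf k=\mathbf k$ and $\beta_j=0$ for all $j\in\mathcal S$. They form a space of dimension at least $N/5$. So the linear map $\mathbf k\mapsto(\beta_j)_{j\notin\mathcal S}$ has at least $N/5$ singular values above $c\rho$.

Apply Hanson–Wright to the projection onto the corresponding singular vectors. It gives $\sum_{j\notin\mathcal S}|\beta_j|^2\ge c\rho^2N$ with probability $1-2e^{-c_1N}$, where $c_1$ is absolute. With probability $1-e^{-c_1N/2}$, this holds for all $e^{o(N)}$ sets $\mathcal S$ at once.

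In that case, let $\mathcal S$ index the largest $|\beta_j|$. Each of these is at least $c\rho$. By (5.8), at most $CN/Q^2$ of them exceed $Q^4\rho$. For the remaining ones, at least $N/(20Q)$ in number, (5.1) and (5.4) give $\prod_{a\in\mathcal R}|\hat\nu(g_a\cdot\beta_j)|\le e^{-cQ^2}$.

Hence (5.7) is at most $e^{2c_0N}(e^{-c_1N/2}+e^{-N})$. Choose $c_0=\min(c_1,1)/10$. ∎

## 6. Polynomial approximation

**Proposition 6.1.** There is $C_1$ such that the following holds with $Q=P^{C_1}$. Let $\mathcal J$ be a set of at most $P$ positions. Let $F(x)$ be the expectation of $O(\mathfrak g(H))$ when the entries in $\mathcal J$ are set equal to $x$, and the others are i.i.d. with an admissible law. Then $F$ is within $e^{-P^2}$ of a polynomial of total degree at most $Q$, uniformly on the cube $|x|_\infty\le\sqrt N/Q$.

The proof occupies this section. Let $Y$ consist of $P$ rows $y_a$ of $H$ that contain $\mathcal J$, and let $\sqrt N\,\mathsf H$ be the rest. Then

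$$H^*H=S+Y^*Y,\qquad S=N\mathsf H^*\mathsf H=\sum_\mu\lambda_\mu v_\mu v_\mu^*.$$

Write $\mathscr I_\kappa=\{s^2:s\in\mathscr B_\kappa\}$ and $\ell=P^{20}$. Call a column *free* if it does not meet $\mathcal J$.

We condition on $\mathsf H$ and assume that it satisfies Proposition 3.1 with $\Lambda=P^3$. Subintervals of $\mathscr I_\kappa$ of length $r\ge\ell$ then contain between $cr$ and $Cr$ of the $\lambda_\mu$. Below we discard two further sets of $\mathsf H$ of probability $e^{-cN}$. Polynomials of bounded degree form a linear space, so it suffices to approximate the conditional expectation. Uniformly on the cube, $\|Y\|\le N$ with probability $1-e^{-N}$.

### 6.1. Reduction to quadratic phases

The observable is a function $\psi$ of $n\le2P$ eigenvalues $s_{i_1}^2,\dots,s_{i_n}^2$ of $H^*H$. By interlacing, these lie in $\mathscr I_{3\kappa}$. Restrict $\psi$ to $\mathscr I_{5\kappa/2}^n$ and mollify at scale $e^{-2P^2}$. This changes the observable by at most $e^{-3P^2/2}$. The resulting function $\tilde\psi$ satisfies

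$$\tilde\psi(s_{i_1}^2,\dots,s_{i_n}^2)=\int_{\mathscr I_{2\kappa}^n}\partial_1\cdots\partial_n\tilde\psi(z)\prod_j\mathbf 1(z_j\le s_{i_j}^2)\,dz,\qquad|\partial_1\cdots\partial_n\tilde\psi|\le e^{5P^3}.$$

Put $\mathbf M(z)=Y(S-z)^{-1}Y^*$, and let $n_-$ count negative eigenvalues. Schur complements give

$$n_-(H^*H-z)=n_-(S-z)-n_-(1+\mathbf M(z)),\qquad(1+\mathbf M(z))^{-1}=1-Y(H^*H-z)^{-1}Y^*.$$

Those $z$ with some $z_j$ within $e^{-P^4}$ of the spectrum of $S$ or of $H^*H$ contribute at most $e^{-P^3}$ to the integral. For the others, and $\|Y\|\le N$, the eigenvalues of each $1+\mathbf M(z_j)$ have moduli in $[e^{-2P^4},e^{2P^4}]$.

On this set the product of indicators agrees with a $[0,1]$-valued, $e^{3P^4}$-Lipschitz function of the at most $2P^3$ entries of the matrices $\mathbf M(z_j)$. That function depends only on $S$ and $z$. Apply Lemma A.2 to it. Up to an error $2e^{-3P^2/2}$, the conditional expectation equals $\int\mathbb Ee^{i\Theta(Y)}\,d\pi(\Theta)$, where $\pi$ is a complex measure of total mass at most $e^{P^8}$ that does not depend on $x$. The phases are

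$$\Theta(Y)=\sum_{a,a'}y_a\cdot f_{aa'}(S)y_{a'},\qquad f_{aa'}(\lambda)=f_{a'a}(\lambda)=\sum_{j\le n}\frac{\theta_{j}^{aa'}}{\lambda-z_j}.$$

Here the $\theta_j^{aa'}$ are real with modulus at most $e^{P^5}$. Each $z_j\in\mathscr I_{2\kappa}$ is at distance at least $e^{-P^4}$ from the spectrum of $S$.

It remains to approximate each function $x\mapsto\mathbb Ee^{i\Theta(Y)}$, to within $e^{-P^9}$, by a polynomial of degree $P^C$.

Let $\mathcal F$ be the real span of the functions $(\lambda-z_j)^{-1}$. Put $\Delta(\lambda)=\min_j|\lambda-z_j|$, and $\|f\|_\ell=\sup_J\inf_J|f|$, the supremum being over intervals $J$ of length $\ell$. By Lemma A.1, there is $B=P^C$ such that

$$|f(\lambda)|\le B\|f\|_\ell/\Delta(\lambda)\qquad\text{for }f\in\mathcal F,\ \Delta(\lambda)\ge B.\tag{6.1}$$

In particular, $|f|\ge\|f\|_\ell/2$ on some interval of length $\ell$ inside $\mathscr I_\kappa$. Note also that for $r\ge\ell$, at most $CPr$ eigenvalues have $\Delta(\lambda_\mu)\le r$.

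### 6.2. Large phases

Let $T$ contain each free column independently with probability $1/2$. On the other free columns let $\xi_b$ be independent copies of $\bar x$, and put $\xi_b=0$ elsewhere. Write $\xi_\mu=v_\mu\cdot\xi$. By Hanson–Wright, with probability $1-e^{-c\ell}$,

$$|T|\ge N/3,\qquad|\xi|^2\ge N/2,\qquad\max_\mu|\xi_\mu|\le\ell,\qquad\sum_{\lambda_\mu\in J}\xi_\mu^2\ge1,\tag{6.2}$$

the last bound holding for all intervals $J\subset\mathscr I_\kappa$ of length $\ell$.

We claim that under (6.2), the space $\{f(S)\xi:f\in\mathcal F\}$ is $(Q_1,\xi/|\xi|)$-regular for some $Q_1=P^C\ge P^{10}$. The dimension and invariance conditions are clear. For $w=f(S)\xi$, (6.2) gives $|w|\ge\|f\|_\ell/2$. Use Cauchy–Schwarz where $\Delta(\lambda_\mu)\le B$, and (6.1) elsewhere, to get

$$\sum_\mu|v_\mu\cdot w|\le P^C|w|,\qquad\sum_{\lambda_\mu\notin\mathscr I_\kappa}(v_\mu\cdot w)^2\le P^CN^{-1}|w|^2.$$

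The remaining conditions follow from these bounds, Proposition 3.1(b) and (6.2).

By Fubini's theorem and Markov's inequality, we may discard a set of $\mathsf H$ of probability $e^{-cN}$ and assume the following. With probability $1-e^{-P^{10}}$ over $(T,\xi)$, both (6.2) and the conclusion of Proposition 5.2 for $(Q_1,\xi/|\xi|,T)$ hold. The discarded set does not depend on $\Theta$.

Suppose now that $\|f_{aa'}\|_\ell\ge Q_1^5$ for some $a,a'$, possibly equal. Consider two disjoint groups of variables: the entries of $y_a$ in $T$, and the free entries of $y_{a'}$ outside $T$. Applying Cauchy–Schwarz once to each group removes every term of $\Theta$ except those bilinear in the two groups. With $w=2f_{aa'}(S)\xi$, this gives

$$|\mathbb Ee^{i\Theta}|^4\le\mathbb E_{T,\xi}\prod_{b\in T}|\hat\nu(w_b)|^2\le e^{-P^{10}}+e^{-cQ_1^2},$$

because $Q_1^5\le|w|\le e^{Q_1/2}$ under (6.2). So the zero polynomial approximates $\mathbb Ee^{i\Theta}$.

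### 6.3. Small phases: short-range cutoff

Suppose instead that $\|f_{aa'}\|_\ell\le Q_1^5$ for all $a,a'$. Call $\mu$ *near* if $\Delta(\lambda_\mu)\le B^2Q_1^{10}P^{10}$, and *far* otherwise. Split $\Theta=\Theta_{\rm near}+\Theta_{\rm far}$ accordingly.

By (6.1), the far part of each $f_{aa'}(S)$ has squared Hilbert–Schmidt norm at most $CP^{-9}$. Its entries are bounded by $P^C/N$. For $\lambda_\mu\in\mathscr I_\kappa$ this follows from delocalization, and the rest has operator norm at most $P^C/N$.

Let $Z$ be $\Theta_{\rm far}$ minus its mean at $x=0$. If $C_1$ is large, Hanson–Wright and the entry bound give $\mathbb Ee^{4|Z|}\le C$ uniformly on the cube. So for any integer $q$, Taylor expansion in $Z$ approximates $e^{i\Theta_{\rm far}}$ in $L^1$ to within $C4^{-2q}$. The approximant is a polynomial $\mathsf p(Y)$ of degree at most $4q$, and the moduli of its coefficients sum to at most $N^{Cq}$.

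The factor $e^{i\Theta_{\rm near}}$ is a function of the $P^C$ variables $y_a\cdot v_\mu$ with $\mu$ near. It is $e^{P^6}$-Lipschitz where these are bounded by $N$. By Lemma A.2, for $\|Y\|\le N$ it is within $e^{-P^{10}}$ of a sum

$$\sum_\alpha c_\alpha\exp\Big(i\sum_a\alpha_a\cdot y_a\Big),\qquad\sum_\alpha|c_\alpha|\le e^q,\qquad|\alpha_a|\le e^{P^{11}},$$

which is bounded by $1$ everywhere. Here we fix $q=P^C\ge P^{12}$.

The vectors $\alpha_a$ lie in the span of the near eigenvectors. This span is $(Q_2,0)$-regular for some $Q_2=P^C\ge q$. We may assume the conclusion of Proposition 5.2 for $Q_2$, with $\xi=0$ and $T$ the set of free columns. It remains to approximate

$$\mathbb E\Big[\mathsf p(Y)\exp\Big(i\sum_a\alpha_a\cdot y_a\Big)\Big]\tag{6.3}$$

to within $e^{-2q}$.

If some $|\alpha_a|\ge Q_2^5$, expand $\mathsf p$ into monomials. Each involves at most $4q$ entries, and every other free entry of row $a$ contributes a factor $\hat\nu(\alpha_a(b))$. So (6.3) has modulus at most $N^{Cq}e^{-cQ_2^2}\le e^{-2q}$.

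Otherwise $|\alpha_a|_\infty\le Q_2^6/\sqrt N$ for all $a$. Then (6.3) is a bounded polynomial in $x$ of degree at most $4q$, multiplied by $\exp(i\sum_{(a,b)\in\mathcal J}\alpha_a(b)x_{ab})$. If $C_1$ is large, this exponent has modulus at most $1$ on the cube. We replace the exponential by its Taylor polynomial of degree $4q$.

Summing the errors and taking real parts proves Proposition 6.1. ∎

## 7. Gap universality: proofs of the main results

### 7.1. Proof of Theorem 2.2

We use a version of the Ornstein–Uhlenbeck flow that preserves three moments. Let $\nu^*$ be the centered two-point law of variance $1$ whose third moment is twice that of $\nu$. For $0\le t\le1/5$, put $r_t=(1-t)^{-3}-1$. Let $\nu_t$ be the law of

$$(1-t)x+\sqrt{2t-t^2}\,g,\qquad x\sim(1-r_t)\nu+r_t\nu^*,$$

with $g$ an independent standard Gaussian. After enlarging $K$, these laws are admissible. Also $\nu_0=\nu$, and the first three moments do not depend on $t$.

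The $k$-th moment of $\nu_t$ is a polynomial in $t$ of degree at most $k$, because $r_t$ only appears multiplied by $(1-t)^l$ with $l\ge3$. Recall Markov's inequality: a polynomial $f$ of degree $k$ satisfies $\sup|f'|\le(k^2/R)\sup|f|$ on an interval of length $2R$. For $\Delta_t=\nu_t-\nu$, it gives

$$\Big|\int x^kd\Delta_t\Big|\le t(C\sqrt k)^k\,\mathbf 1(k\ge4).\tag{7.1}$$

Let $\Xi(t)$ be the expectation of $O(\mathfrak g(H))$ under $\nu_t$. Write $F_{\mathcal J,\mu}$ for the function of Proposition 6.1 with entry law $\mu$. Taylor's formula in $u$ for the product measure with factors $\nu+u\Delta_t$ gives

$$\Xi(t)=\sum_{|\mathcal J|<P}\int F_{\mathcal J,\nu}\,d\Delta_t^{\otimes\mathcal J}+P\int_0^1(1-u)^{P-1}\sum_{|\mathcal J|=P}\int F_{\mathcal J,\nu+u\Delta_t}\,d\Delta_t^{\otimes\mathcal J}\,du.\tag{7.2}$$

Replace each $F$ by its approximating polynomial $\sum c_\alpha x^\alpha$. This polynomial is bounded by $2$ on the cube. So Markov's inequality gives $|c_\alpha|\le2\sigma^{|\alpha|}/\alpha!$ with $\sigma=Q^3/\sqrt N$. In particular, the polynomial is bounded by $2e^{\sigma|x|_1}$ everywhere. By the sub-Gaussian tails, the total error of these replacements is at most $(CN^2)^Pe^{-P^2}\le e^{-P}$.

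The first sum in (7.2) becomes a polynomial $\Pi(t)$ of degree at most $Q$. By (7.1), the remainder becomes at most

$$2(MN)^P(Ct\sigma^4)^P\le2(CQ^{12}t)^P.$$

Hence $|\Xi-\Pi|\le2e^{-P}$ on $[0,Q^{-13}]$.

Put $\Xi_W=\mathbb E\,O(\mathfrak g(W))$. Proposition 4.1 applies to $\nu_t$ for $t\in[Q^{-15},Q^{-13}]$. So on that interval,

$$|\Pi(t)-\Xi_W|\le P^CN^{-1/2}\,\Xi_W+3e^{-P}.$$

By Chebyshev's extremal property, a polynomial of degree $Q$ that is bounded by $1$ on $[-1,1]$ is bounded by $\cosh(Q\operatorname{arccosh}|u|)$ at any real $u$ with $|u|\ge1$. After rescaling our interval to $[-1,1]$, the point $t=0$ has $|u|\le1+3Q^{-2}$, where this bound is an absolute constant. Therefore

$$|\Xi(0)-\Xi_W|\le CP^CN^{-1/2}\,\Xi_W+Ce^{-P}.$$

Choosing $\omega$ small completes the proof. ∎

### 7.2. Proof of Theorem 2.3

We first study $p$ using (1.1), in the variables $x_j=\sqrt Ns_j$.

Contract the cluster $x_i,\dots,x_{i+k}$ about its mean by a factor $r\le1$. The Jacobian and the differences within the cluster together contribute $r^d$. The rest of the density is a symmetric log-concave function of the cluster on $(x_{i-1},x_{i+k+1})^{k+1}$. It does not decrease, since the contracted cluster is a convex combination of permutations of the original. Hence

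$$p(r\delta)\ge r^dp(\delta)\qquad(0<r\le1,\ \delta>0).\tag{7.3}$$

Proposition 3.1(c) with $\Lambda=P$ gives $p(P^7)\ge1/2$. So $p(\delta)\ge\frac12P^{-7d}\delta^d$ for $\delta\le1$.

For the upper bound, let $\delta\le h=P^{-13}$. On the event $x_{i+k}-x_i\le\delta$, apply the following map. Keep $x_j$ fixed for $j\le i$. Dilate the cluster about $x_i$ by $h/\delta$. For $j>i+k$, move $x_j$ to $x_j+h(1-(x_j-x_i))_+$.

This map is injective and preserves the order. The cluster contributes $(h/\delta)^d$ to the density times the Jacobian. Each moved point loses a factor at worst $1-Ch$ in the Jacobian and the Gaussian weight. Its distance to a point $x_j$ on its right shrinks by a factor at worst $1-h/\max(1,x_j-x_i)$. No other factor decreases.

On the event of Proposition 3.1(a), the product of these losses is at least $\exp(-ChP^{12}\log N)\ge c$. Changing variables gives $p(\delta)\le C(\delta/h)^d+e^{-P}$, which is trivially true also for $\delta>h$. Taking $\omega$ small and $\omega'=\omega/2$ gives the stated bounds on $p$.

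Finally, choose piecewise linear functions $O_\pm$ of $x_{i+k}-x_i$ with

$$\mathbf 1_{[0,(1-1/N)\delta]}\le O_-\le\mathbf 1_{[0,\delta]}\le O_+\le\mathbf 1_{[0,(1+1/N)\delta]}.$$

As functions of the $k$ gaps, they have Lipschitz constant at most $kN/\delta\le e^{N^\omega}$. By (7.3), their Gaussian expectations are $(1+O(1/N))p(\delta)$. Since $e^{-N^\omega}\le p(\delta)/N$, Theorem 2.2 finishes the proof. ∎

### 7.3. Proof of Corollary 2.4

For a closed set $A$, apply Theorem 2.2 to $O=(1-e^{N^\omega}\operatorname{dist}(\cdot,A))_+$. This gives

$$\mathbb P(\mathfrak g(H)\in A)\le\mathbb P\big(\operatorname{dist}(\mathfrak g(W),A)\le e^{-N^\omega}\big)+2N^{-1/2+\varepsilon}.$$

By Strassen's theorem, these inequalities imply the existence of the coupling. ∎

## Appendix: two approximation lemmas

**Lemma A.1.** Let $f(\lambda)=\sum_{j\le n}\theta_j/(\lambda-z_j)$ with $\theta_j,z_j$ real, and let $\Delta(\lambda)=\min_j|\lambda-z_j|$. If $\Delta(\lambda)\ge8n^4\ell$, then $|f(\lambda)|\le Cn^4\ell\,\|f\|_\ell/\Delta(\lambda)$.

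*Proof.* Normalize $\|f\|_\ell=1$. The set $E=\{x\in\mathbb R:|f(x)|>1\}$, poles included, consists of at most $n$ intervals, each of length at most $\ell$.

For one such interval $J$, choose a real $x_0\notin E$ within $10n\ell$ of $J$ and at distance at least $\ell$ from every zero of $f$. Factoring $f$ gives, for $x\in J$,

$$\log|f(x)|\le\log\frac{|f(x)|}{|f(x_0)|}\le n\log(1+11n)+\sum_j\log\Big(1+\frac{11n\ell}{|x-z_j|}\Big).$$

Integrating and summing over $J$ gives $\int_E\log|f|\le Cr$, where $r=n^3\ell$.

The poles of $f$ are real, so in each half-plane $\log|f|$ is at most the Poisson integral of its boundary values. Thus $|f|\le C$ at all complex points at distance at least $r$ from $E$.

Take the discs of radius $2r$ about the midpoints of the intervals of $E$. Keep those components of their union that contain a pole. These lie within $4nr$ of the poles, and their boundaries have total length at most $4\pi nr$. Since $f(\infty)=0$, Cauchy's formula on these boundaries gives the claim. ∎

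**Lemma A.2.** Let $A\ge\max(m,10)$. Let $\Upsilon$ be $A$-Lipschitz and bounded by $1$ on a cube contained in $[-A,A]^m$. On that cube, $\Upsilon$ is within $1/A$ of a finite sum $\sum c_\theta e^{i\theta\cdot u}$ with $|\theta|\le A^C$ and $\sum|c_\theta|\le A^{Cm}$. This sum is bounded by $1$ on all of $\mathbb R^m$.

*Proof.* Extend $\Upsilon$ to $[-A,A]^m$ by nearest-point projection, and then by reflection to a $4A$-periodic function. Convolve with the product of Fejér kernels of order $L=\lceil A^{C}\rceil$. The error is at most $CmA^2(\log L)/L$. There are at most $(2L+1)^m$ coefficients, each bounded by $1$. ∎
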